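# Sharp Thresholds for Nearly Domain-Agnostic Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning can produce representations that are optimally robust to covariate shift, provided its augmentations are exactly domain-agnostic (Ruan et al., 2022). Real augmentations, such as captions, are not. We determine how much they may leak. Suppose that an augmentation identifies the content of its input with probability at least $\gamma$, and that inputs with the same content have augmentation laws within total variation $\varepsilon$. For disjoint domains with equal content proportions, *every* minimizer of $-I(A;Z)+\lambda I(Z;D)$ is *exactly* optimal for idealized domain generalization if
$$\lambda>\varepsilon\qquad\text{and}\qquad \gamma>(\lambda-\varepsilon)\log_2\big(2^{\lambda/(\lambda-\varepsilon)}-1\big).$$
Under exact marginal matching, this becomes $\varepsilon<\gamma/2$. The threshold cannot be improved: once the second inequality is reversed, there are instances on which every minimizer is independent of the label. We also find the exact threshold under arbitrary label shift, and the optimal exponent $1-\varepsilon/\lambda$ with which the optimization gap controls the target error.

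## 1 Introduction

A representation is robust if predictors fitted to it on one domain also work on others. Ruan et al. (2022) showed that optimally robust representations $Z$ can be learned without labels. One maximizes the information that $Z$ has about an augmentation $A$, while a domain bottleneck matches the support of $Z$ across domains $D$. Their guarantee requires *domain-agnostic* augmentations: every augmentation law that occurs in one domain must occur, unchanged, in all others.

Their motivating example, image captions, has this property only approximately. They observed good results with an augmenter that is domain-agnostic just 10% of the time, and suggested that approximate agnosticism might suffice. There is a reason for doubt. When augmentations carry information besides the content, an encoder can profit from aligning domains along that information, even if this pairs the cats of one domain with the dogs of another.

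We determine when this happens for their objective with the bottleneck $I(Z;D)$. A constant amount of leakage costs nothing, however many inputs, labels and domains there are. Slightly more can remove all information about the label. Specifically, we:

- give a closed-form condition under which all minimizers are exactly optimal (Theorem 1);
- construct instances, arbitrarily close to this condition, on which no minimizer beats a constant representation (Theorem 2);
- find the exact threshold for every pattern of label shift (Theorem 3);
- bound the target error of approximate minimizers, with an optimal exponent (Theorem 4).

## 2 Background: idealized domain generalization and augmentations

We use the framework of Ruan et al. (2022). An encoder $p_{Z|X}$ maps inputs to representations, possibly at random. A learner chooses a predictor from $Z$ that minimizes the population risk on a source domain $D_s$, and is evaluated on a target domain $D_t$. The *idealized domain generalization (IDG) risk* is
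$$\mathbb E_{D_s,D_t}\Big[\sup_{f\in\mathcal F^*_{D_s}}\mathbb E\big[\ell(Y,f(Z))\mid D=D_t\big]\Big],\tag{1}$$
where $\mathcal F^*_d$ is the set of risk minimizers on $d$, and every pair of domains has positive probability.

An augmenter $p_{A|X}$ is domain-agnostic if the set $\{p_{A|x}:x\in\operatorname{supp}p_{X|d}\}$ does not depend on $d$. Suppose also that $p_{A|x}$ determines the Bayes prediction at $x$. Proposition 2 of Ruan et al. then states that maximizing $I(A;Z)$, subject to all $p_{Z|d}$ having the same support, minimizes (1) under their covariate shift assumptions.

For an augmenter that is not domain-agnostic, that constrained problem has no solution. Mixing the identity encoder with a little uniform noise shows that its supremum is $I(A;X)$. Attaining this value forces $p_{A|x}=p_{A|z}$ whenever $p(x,z)>0$, and matched supports then place every $p_{A|x}$ in every domain.

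We therefore study the Lagrangian objective that Ruan et al. propose and approximate with their CAD loss:
$$\mathcal L_\lambda(Z)=-I(A;Z)+\lambda I(Z;D),\qquad 0<\lambda\le\infty.\tag{2}$$
The case $\lambda=\infty$ means maximizing $I(A;Z)$ subject to $Z\perp D$. This is exact marginal matching, the goal of adversarial methods such as that of Ganin et al. (2016).

## 3 Optimal representations from leaky augmentations

All spaces are finite, the representation alphabet may have any size, and logarithms are in base 2. Minimizers of (2) always exist. Proofs are in Appendices A and B.

### 3.1 Defining nearly domain-agnostic augmentations

Each input has a *content* $C=c(X)$, such as the object shown in an image. The encoder is trained without observing it.

**Assumptions.** There are at least two contents and two domains, and:

1. *Shared contents.* The law $p_{C,D}$ has full support.
2. *Disjoint domains.* The domain is a function $D=d(X)$ of the input, as with photos and sketches.

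Section 4.3 shows that the second assumption cannot be dropped. We call the domains *balanced* if $C\perp D$.

**Definition.** For $\gamma\in(0,1]$ and $\varepsilon\in[0,1]$, a *$(\gamma,\varepsilon)$-augmenter* satisfies:

1. *Informativeness.* There are disjoint sets $\mathcal A_c$ such that $p(\mathcal A_c\mid x)\ge\gamma$ if $c(x)=c$, and $p(\mathcal A_c\mid x)=0$ otherwise.
2. *Bounded leak.* $\mathrm{TV}(p_{A|x},p_{A|x'})\le\varepsilon$ whenever $c(x)=c(x')$.

For captions, $\gamma$ bounds the chance that the object is named, and $\varepsilon$ bounds the influence of everything else in the image. When $\varepsilon=0$, the augmenter is domain-agnostic. The "ApproxDA" augmenter of Ruan et al. draws a same-label input from all domains 10% of the time, and from the current domain otherwise. It is a $(1,0.9)$-augmenter.

A *content task* is a label and a loss with finite Bayes risk whose Bayes prediction at each $x$ is unique and depends only on $c(x)$. We call $Z$ *optimal* if it minimizes the IDG risk of every content task. Let $\operatorname{Err}(Z)$ be the IDG risk for $Y=C$ and the 0-1 loss, with $D_s,D_t$ drawn independently from $p_D$. Then $Z$ is optimal if and only if $\operatorname{Err}(Z)=0$ (Lemma 1). In particular, $Z=C$ is always optimal.

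### 3.2 Characterizing the tolerable leak

For $\lambda>\varepsilon$, define
$$\kappa_0(\varepsilon,\lambda)=(\lambda-\varepsilon)\log\big(2^{\lambda/(\lambda-\varepsilon)}-1\big),\qquad\kappa_0(\varepsilon,\infty)=2\varepsilon.\tag{3}$$

**Theorem 1 (Exact optimality).** *Let $\varepsilon<\lambda\le\infty$ and $\gamma>\kappa_0(\varepsilon,\lambda)$. For balanced domains and any $(\gamma,\varepsilon)$-augmenter, every minimizer of $\mathcal L_\lambda$ is optimal.*

For $\varepsilon>0$, the ratio $\kappa_0/\varepsilon$ is the Rényi entropy of order $\lambda/(\lambda-\varepsilon)$ of the law $(\frac12,\frac14,\frac18,\dots)$. Hence $\kappa_0$ increases strictly from $\varepsilon$ to $2\varepsilon$ as $\lambda$ runs over $(\varepsilon,\infty)$. This gives three regimes.

| Leak | Finite weights covered by Theorem 1 |
|---|---|
| $\varepsilon\le\gamma/2$ | all $\lambda>\varepsilon$ |
| $\gamma/2<\varepsilon<\gamma$ | $\varepsilon<\lambda<\lambda^*$, where $\kappa_0(\varepsilon,\lambda^*)=\gamma$ |
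| $\varepsilon\ge\gamma$ | none |

For intuition, consider a value $z$ that represents cats in half of the domains and dogs in the rest. Removing the dogs gains $\gamma$ bits, but the vacated domains must be refilled with other cats. In the worst case, each new kind of cat is available in only half of the domains that remain. The resulting mixture has weights $\frac12,\frac14,\dots$ and entropy 2, and each bit of entropy costs $\varepsilon$. A finite $\lambda$ permits partial refilling, which turns the Shannon entropy into a Rényi entropy.

### 3.3 Impossibility beyond the threshold

**Theorem 2 (Complete failure).**

*(a) If $\lambda\le\varepsilon$, there are balanced domains and a $(\gamma,\varepsilon)$-augmenter for which some minimizer of $\mathcal L_\lambda$ gives the domains pairwise disjoint supports. If $\lambda<\varepsilon$, every minimizer does.*

*(b) If $\varepsilon<\lambda\le\infty$ and $\gamma<\kappa_0(\varepsilon,\lambda)$, there are balanced domains, a uniform binary content and a $(\gamma,\varepsilon)$-augmenter for which every minimizer satisfies*
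$$I(Z;C)=0\qquad\text{and}\qquad\operatorname{Err}(Z)\ge\tfrac12.$$
*Part (b) also holds when minimizing over deterministic encoders only.*

All our examples give each input a *tag* $T$ and use the *tagging augmenter*. It reveals $C$ with probability $\gamma$ and, independently, reveals $T$ with probability $\varepsilon$. In part (b), tags are points of $\mathbb F_2^n$, domains are nonconstant affine maps $\mathbb F_2^n\to\mathbb F_2$, and $C=D(T)$. The encoder $Z=T$ is then a minimizer. It has identical marginals and zero source risk on every domain, so neither diagnostic reveals the failure.

**Is 10% agnosticism enough?** Not in general. Take $n=2$, which gives four tags and six domains, and let $\lambda=\infty$. Up to a common constant, $H(A|Z)$ equals $\gamma$ for $Z=T$ and equals $\varepsilon H(T|Z)$ for any $Z$ that determines $C$. For a fixed content, one tag occurs in half of the domains, and two tags together occur in five sixths of them. So if $Z$ determines $C$ and $Z\perp D$, then $H(T|Z)\ge H(\frac12,\frac13,\frac16)>1.45$. At $(\gamma,\varepsilon)=(1,0.9)$, every such $Z$ loses to $T$.

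**How narrow is the safe window?** For $\gamma=1$, the endpoint $\lambda^*$ is about $2.27$ at $\varepsilon=0.55$, $1.44$ at $\varepsilon=0.6$, and $1.0001$ at $\varepsilon=0.9$.

## 4 Beyond balanced domains and exact minimizers

For $\varepsilon<\lambda<\infty$, we write
$$s=\lambda-\varepsilon,\qquad\alpha=\lambda/s,\qquad g(b)=-\log\big(1-(1-b)^\alpha\big).$$
The function $g$ decreases from $g(0)=\infty$ to $g(1)=0$.

### 4.1 Label shift

When content proportions vary, the threshold depends on how well the content can be guessed from the domain alone. A randomized guessing rule $q(c|d)$ has recalls $b_c(q)=\sum_dp(d|c)\,q(c|d)$. Define
$$\kappa=\lambda-s\,\inf_{a,q}\frac{\sum_ca_c\,g(b_c(q))}{H(a)},\tag{4}$$
where $a$ ranges over laws on contents with $H(a)>0$, and $0\cdot\infty=0$. Splitting a domain into parts with the same content proportions preserves the achievable recalls, and hence $\kappa$.

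**Theorem 3 (Exact threshold under label shift).** *Fix $p_{C,D}$ and let $\varepsilon<\lambda<\infty$.*

*(a) If $\gamma>\kappa$, every minimizer of $\mathcal L_\lambda$ is optimal, for any $(\gamma,\varepsilon)$-augmenter.*

*(b) If $\gamma<\kappa$, then after splitting each domain into at most $|\mathcal C|$ parts with the same content proportions, there are inputs and a $(\gamma,\varepsilon)$-augmenter for which no minimizer is optimal.*

*(c) Always $\kappa_0\le\kappa\le\lambda$, and $\kappa=\kappa_0$ for balanced domains.*

Thus the window $\varepsilon<\lambda<\gamma$ is safe under every label shift. No $\lambda>\gamma$ has this property, because $\kappa$ approaches $\lambda$ when the domain nearly determines the content.

### 4.2 Approximate minimizers

Support match is not a closed condition, so a guarantee for exact minimizers need not be stable. The next result shows that ours is.

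**Theorem 4 (Sharp stability).** *Consider a $(\gamma,\varepsilon)$-augmenter with $\varepsilon<\lambda<\infty$ and $\gamma>\kappa$.*

*(a) If $\mathcal L_\lambda(Z)\le\min\mathcal L_\lambda+\delta$, then*
$$H(C|Z)\le\frac{\delta}{\gamma-\kappa},\qquad\operatorname{Err}(Z)\le2\Lambda\,(K\delta)^{1-\varepsilon/\lambda},\tag{5}$$
*where $K=\frac1s\max\{1,\frac{\lambda-\kappa}{\gamma-\kappa}\}$ and $\Lambda=\max_{c,d}\frac{p(d)}{p(d|c)}$. For balanced domains, $\lambda=\infty$ and $\gamma>2\varepsilon$, the corresponding bound is $\operatorname{Err}(Z)\le2\delta/(\gamma-2\varepsilon)$.*

*(b) The exponent is optimal. For every $m\ge2$, there is an instance with $m$ balanced domains and an encoder with $\operatorname{Err}(Z)=1/m$ whose optimization gap is at most $2s(2/m)^\alpha$.*

For balanced domains $\Lambda=1$, so (5) does not depend on the size of any space.

The proof also covers captions that sometimes name the wrong content. For any augmenter with leak at most $\varepsilon$, if $\kappa<1$, then (5) holds with $\gamma=1$ and with $\delta+H(C|A)$ in place of $\delta$.

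### 4.3 Overlapping domains

**Proposition 1.** *If domains may overlap, then for all $\gamma,\varepsilon>0$ and $\lambda<\infty$, there are two balanced domains and a $(\gamma,\varepsilon)$-augmenter for which no minimizer of $\mathcal L_\lambda$ is optimal.*

## 5 Related work

**Invariant representations.** The closest work is Ruan et al. (2022), from which we take the IDG risk, the role of support match and the objective (2). Their theory treats exactly domain-agnostic augmenters. In that case it needs neither disjoint domains nor our informativeness condition. Zhao et al. (2019) and Johansson et al. (2019) showed that matching marginals can misalign labels, and Theorem 2 uses this mechanism. Our contribution is to locate the point at which a self-supervised objective prefers the misalignment. Zhao et al. (2022) study the trade-off between invariance and information about an observed label. Here the label does not appear in the objective.

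**Transfer of self-supervised representations.** Shen et al. (2022) and HaoChen et al. (2022) prove transfer for spectral contrastive learning under conditions on the augmentation graph, without a domain bottleneck. Daunhawer et al. (2023) prove identifiability of shared content in multimodal models. Jiao et al. (2026) bound the estimation error of a contrastive-adversarial objective. They assume a calibration inequality, and transfer to the target when feature marginals and label conditionals agree. These works address linear probes, continuous latents or finite samples, which we do not. To our knowledge, no earlier result gives a leak threshold for (2) or a sharp stability exponent.

**Information-theoretic tools.** We use the convex-envelope method of Witsenhausen and Wyner (1975); see also Asoodeh and Calmon (2020). Contraction of information by the total variation coefficient is classical (Cohen et al., 1993). The case $\lambda=\infty$ is an information maximization problem under perfect privacy (Rassouli and Gündüz, 2021). The refilling intuition comes from rejection sampling and functional representations (Harsha et al., 2010; Li and El Gamal, 2018; see also Coban et al., 2026). The general bounds in that literature lose an additive term. Exact optimality requires a loss proportional to $H(C|Z)$, which Lemma 5 provides with the best constant.

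## 6 Conclusion

We determined how far the guarantee for domain-agnostic augmentations extends under the mutual information bottleneck. For balanced domains and exact marginal matching, a leak below half the informativeness is harmless, and any larger leak can erase the label.

Three limitations remain. First, our positive results concern population objectives and unrestricted stochastic encoders, and do not cover the variational surrogates used in training. Second, the lower bounds are specific to the objective: whenever $\varepsilon<\gamma$, clustering the laws $p_{A|x}$ in total variation still recovers the content. Third, for finite $\lambda$ on the boundary $\gamma=\kappa$, Lemma 5 shows that some minimizer is optimal, but we do not decide whether all are.

---

## A Preliminaries

### A.1 Notation

We discard inputs of probability zero. A law $\nu$ on inputs induces laws $\nu_A,\nu_C,\nu_D$ and information quantities $H_\nu,I_\nu$. Let $\Delta_c$ be the simplex of laws on inputs with content $c$. An encoder is *pure* if $H(C|Z)=0$. We write $h$ for the binary entropy.

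We use two standard facts. *Gibbs' inequality* states that for a probability vector $w$ and a nonzero vector $u\ge0$,
$$H(w)+\sum_iw_i\log u_i\le\log\sum_iu_i,\tag{6}$$
with equality exactly when $w\propto u$. *Weak majorization* states that if $v,v'$ are nonnegative and nonincreasing, and each partial sum of $v$ is at most that of $v'$, then $\sum_j v_j^\alpha\le\sum_j(v'_j)^\alpha$ for $\alpha\ge1$ (Marshall et al., 2011).

### A.2 Encoders as mixtures

Encoders correspond to mixtures $p_X=\sum_zp(z)\,p_{X|z}$. For finite $\lambda$, set
$$\varphi(\nu)=H_\nu(A)+\lambda\,\mathrm{KL}(\nu_D\|p_D),\qquad\text{so that}\qquad\mathcal L_\lambda(Z)=\mathbb E\,\varphi(p_{X|Z})-H(A).$$
The graph of $\varphi$ is compact. By Carathéodory's theorem, the minimum is attained with at most $|\mathcal X|+1$ values of $Z$. For $\lambda=\infty$, the same argument applies on the set $\{\nu:\nu_D=p_D\}$.

The next lemma is the form that Theorem 1 of Ruan et al. takes in our setting.

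**Lemma 1.** *The following are equivalent: (i) $Z$ is optimal; (ii) $\operatorname{Err}(Z)=0$; (iii) $Z$ is pure and all $p_{Z|d}$ have the same support.*

*Proof.* Since $\operatorname{Err}(C)=0$, (i) implies (ii).

If $Z$ is not pure, every predictor of $C$ errs on some target. If some $z$ is missing from a source, a source risk minimizer may mispredict at $z$. So (ii) implies (iii).

Under (iii), each $p_{Y|z,d}$ is a mixture of laws $p_{Y|x}$ that share one unique Bayes prediction. Every source risk minimizer therefore makes the Bayes prediction on all targets, which gives (i). ∎

## B Proofs

Unless stated otherwise, $\varepsilon<\lambda<\infty$.

### B.1 Lemmas for general augmenters

**Lemma 2.** *For a $(\gamma,\varepsilon)$-augmenter:*

*(a) $I_\nu(A;C)\ge\gamma H_\nu(C)$ for every $\nu$.*

*(b) If a binary variable $J$ selects between two laws in the same $\Delta_c$, then $I(A;J)\le\varepsilon H(J)$.*

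*Proof.* (a) Predict $c$ with certainty when $A\in\mathcal A_c$, and predict $\nu_C$ when $A$ lies in none of these sets. The log-loss is at most $(1-\gamma)H_\nu(C)$, and it bounds $H_\nu(C|A)$.

(b) The two laws of $A$ are at distance $\tau\le\varepsilon$, so they can be written as $(1-\tau)P+\tau P_j$. Thus $A$ can be generated from a channel that reveals $J$ with probability $\tau$ and erases it otherwise. Apply data processing. ∎

We compare every encoder with the best pure one. Let $\mathcal L^\circ$ be the minimum of $\mathcal L_\lambda$ over pure encoders.

**Lemma 3 (Certificate).** *There is a function $u$ on inputs such that $\sigma(\nu)=\varphi(\nu)-\mathbb E_\nu u(X)$ satisfies:*

*(a) $\sigma\ge0$ on each $\Delta_c$, and $p_{X|c}$ is a finite mixture of zeros of $\sigma$ in $\Delta_c$.*

*(b) $\mathcal L_\lambda(Z)-\mathcal L^\circ=\mathbb E\,\sigma(p_{X|Z})$ for every encoder.*

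*(c) If $\mu\in\Delta_c$, $\sigma(\mu)=0$ and $\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$, then $\sigma(\mu')\le\lambda\,\mathrm{KL}(\mu'_D\|\mu_D)$.*

*Proof.* The law $p_{X|c}$ lies in the relative interior of $\Delta_c$. So the lower convex envelope of $\varphi|_{\Delta_c}$ has a supporting affine function there. Write this function as $\nu\mapsto\mathbb E_\nu u$, which defines $u$ on the inputs with content $c$. The envelope at $p_{X|c}$ is attained by a finite mixture, whose components must be zeros of $\sigma$. This proves (a). It also gives $\mathcal L^\circ=\mathbb E\,u(X)-H(A)$, and hence (b).

For (c), restrict $\sigma$ to laws supported on $\operatorname{supp}\mu$. It is differentiable at the relative interior point $\mu$ and is minimized there, so its derivative vanishes. Thus $\sigma(\mu')$ equals its first-order Taylor remainder at $\mu$, which is
$$\lambda\,\mathrm{KL}(\mu'_D\|\mu_D)-\mathrm{KL}(\mu'_A\|\mu_A).\qquad∎$$

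For any mixture with component index $J$, the definition of $\sigma$ gives
$$\sigma\Big(\sum_jw_j\nu_j\Big)=\sum_jw_j\sigma(\nu_j)+I(A;J)-\lambda I(D;J).\tag{7}$$

The following lemma is the main step. It lower bounds $\sigma(\nu)$ by refilling the domains that $\nu$ covers poorly.

**Lemma 4 (Refilling).** *Let $\nu\in\Delta_c$, let $q:\mathcal D\to[0,1]$ be positive on $\operatorname{supp}\nu_D$, and put $b=\sum_dp(d|c)q(d)$. Then*
$$\sigma(\nu)\ge\lambda\,\mathbb E_\nu\log q(D)+s\,g(b).$$

*Proof.* Let $r=\sigma(\nu)-\lambda\mathbb E_\nu\log q(D)$. Then $r\ge0$, which settles the case $b=1$.

Suppose $b<1$. By Lemma 3(a), some zero $\mu\in\Delta_c$ of $\sigma$ has $M:=\mathbb E_\mu[1-q(D)]\ge1-b$. Define
$$\mu'(x)=\mu(x)\,\frac{1-q(d(x))}{M}.$$
Because domains are disjoint, $\mu'_D/\mu_D=(1-q)/M$. Lemma 3(c) gives
$$\sigma(\mu')\le\lambda\,\mathbb E_{\mu'}\log(1-q(D))-\lambda\log M.$$

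Consider the mixture $w\nu+(1-w)\mu'\in\Delta_c$, with index $J$. Lemma 2(b) gives $I(A;J)\le\varepsilon h(w)$. Using $q(D)$ as the predicted probability of the first component gives
$$H(J|D)\le-w\,\mathbb E_\nu\log q(D)-(1-w)\,\mathbb E_{\mu'}\log(1-q(D)).$$
Substitute these three bounds into (7), with $I(D;J)=h(w)-H(J|D)$. The terms containing $\log(1-q)$ cancel. Since $\sigma\ge0$ on $\Delta_c$,
$$0\le wr-(1-w)\lambda\log M-s\,h(w)\qquad\text{for all }w\in[0,1].$$
Minimizing over $w$ with (6) yields $2^{-r/s}+M^\alpha\le1$. As $M\ge1-b$, we get $r\ge s\,g(b)$. ∎

Given an encoder, define $q_z(c|d)=p(c|z,d)$ when $p(z,d)>0$, and $q_z(c|d)=0$ otherwise. Put
$$b_c(z)=\sum_dp(d|c)\,q_z(c|d),\qquad W=\mathbb E\,g\big(b_C(Z)\big).$$

**Lemma 5 (Main inequality).** *Every encoder satisfies*
$$\mathcal L_\lambda(Z)-\mathcal L^\circ\ \ge\ I(A;C|Z)-\lambda H(C|Z)+sW\ \ge\ I(A;C|Z)-\kappa H(C|Z).\tag{8}$$
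*This uses only the bounded leak condition.*

*Proof.* Fix $z$, and let $\nu=p_{X|z}$ and $a=\nu_C$. For each $c$ with $a_c>0$, apply Lemma 4 to $\nu(\cdot|c)$ and $q_z(c|\cdot)$. Summing gives
$$\sum_ca_c\,\sigma(\nu(\cdot|c))\ge-\lambda H_\nu(C|D)+s\sum_ca_c\,g(b_c(z)).$$
By (7) with $J=C$,
$$\sigma(\nu)\ge I_\nu(A;C)-\lambda H(a)+s\sum_ca_c\,g(b_c(z)).$$
Averaging over $z$ and using Lemma 3(b) proves the first inequality.

For the second, complete $q_z$ to a guessing rule on the domains where $z$ is absent. This can only increase the recalls, and $g$ is decreasing. Hence (4) gives $s\sum_ca_c\,g(b_c(z))\ge(\lambda-\kappa)H(a)$. ∎

### B.2 The threshold for balanced domains

**Lemma 6.** *For all $\alpha\ge1$ and all probability vectors $a,b$,*
$$\sum_ca_c\,g(b_c)\ge g(\tfrac12)\,H(a).$$

*Proof.* For $\alpha=1$ this is (6). Let $\alpha>1$, put $\theta=1/g(\frac12)>1$, and define
$$\psi(x)=\big(1-(1-x)^\alpha\big)^\theta.$$
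This function fixes $0$, $\frac12$ and $1$. By (6), it suffices to prove $\sum_c\psi(b_c)\le1$.

*Step 1: the function $k(x)=(1-x)/(1-x^\alpha)$ is convex on $(0,1)$.* Differentiation gives
$$k''(x)=\frac{\alpha x^{\alpha-2}N(x)}{(1-x^\alpha)^3},\qquad N(x)=(\alpha-1)(1-x^{\alpha+1})-(\alpha+1)(x-x^\alpha).$$
By weighted AM–GM,
$$N'(x)=(\alpha+1)\big[\alpha x^{\alpha-1}-1-(\alpha-1)x^\alpha\big]\le0.$$
Since $N(1)=0$, we have $N\ge0$.

*Step 2: $F(x):=\psi(x)+\psi(1-x)\le1$.* For $0<x\le\frac12$, set
$$\tau=\ln\frac{1-x}{x},\qquad Q(\tau)=\ln\frac{1-x^\alpha}{1-(1-x)^\alpha}.$$
We have
$$\frac{F'(x)}{\alpha\theta}=(1-x)^{\alpha-1}\big(1-(1-x)^\alpha\big)^{\theta-1}-x^{\alpha-1}(1-x^\alpha)^{\theta-1}.$$
So for $x<\frac12$, the derivative $F'(x)$ has the sign of $(\alpha-1)-(\theta-1)Q(\tau)/\tau$.

Using $dx/d\tau=-x(1-x)$, we find $Q'(\tau)=\alpha[k(x)+k(1-x)-1]$. By Step 1, this is nonincreasing in $x\in(0,\frac12]$, and hence nondecreasing in $\tau$. Thus $Q$ is convex with $Q(0)=0$, and $Q(\tau)/\tau$ is nondecreasing.

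As $x$ increases to $\frac12$, the sign of $F'$ can therefore change only from negative to positive. It follows that $F\le\max\{F(0),F(\frac12)\}=1$.

*Step 3: $\psi(x)/x$ is nondecreasing on $(0,\frac12]$.* With $y=1/(1-x)$,
$$\frac{x\psi'(x)}{\psi(x)}=\alpha\theta\,\frac{y-1}{y^\alpha-1}.$$
This decreases in $x$, by convexity of $y^\alpha$. So $\ln(\psi(x)/x)$ is concave in $\ln x$. It vanishes at $x=\frac12$ and $x=1$, which proves the claim.

*Step 4: conclusion.* If every $b_c\le\frac12$, Step 3 gives $\psi(b_c)\le b_c$. Otherwise one coordinate equals $1-x$ with $x<\frac12$, and the others sum to $x$. By Step 3 the others contribute at most $\psi(x)$, and Step 2 finishes the proof. ∎

**Proof of Theorem 3(c).** Since $g\ge0$, we have $\kappa\le\lambda$. In (4), take $a$ and every $q(\cdot|d)$ to be uniform on the same two contents. This gives
$$\kappa\ge\lambda-s\,g(\tfrac12)=s\log(2^\alpha-1)=\kappa_0.$$
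For balanced domains, the recalls of any rule sum to 1, so Lemma 6 gives equality. ∎

### B.3 Proofs of Theorems 1, 3(a) and 4(a)

Let $Z$ have optimization gap at most $\delta$. Since $\min\mathcal L_\lambda\le\mathcal L^\circ$, Lemmas 2(a) and 5 give
$$\delta\ge(\gamma-\lambda)H(C|Z)+sW\ge(\gamma-\kappa)H(C|Z).$$
This proves the first bound in (5). It also gives
$$sW\le\delta+\max\{\lambda-\gamma,0\}\,\frac{\delta}{\gamma-\kappa}=sK\delta.$$

Let $f$ minimize the 0-1 risk of predicting $C$ on a source $d$. For all $z$ and $c$,
$$\mathbf 1\{f(z)\ne c\}\le2\big(1-q_z(c|d)\big).$$
Indeed, if $z$ is absent from $d$, the right side is 2. If $z$ is present and $f(z)\neq c$, then $q_z(c|d)\le\frac12$.

The right side does not depend on $f$. Averaging over the source and target, and using $p(d)\le\Lambda p(d|c)$, we obtain
$$\operatorname{Err}(Z)\le2\Lambda\,\mathbb E[1-b_C(Z)]\le2\Lambda\big(\mathbb E[(1-b_C(Z))^\alpha]\big)^{1/\alpha}\le2\Lambda W^{1/\alpha}.$$
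The last step uses $g(b)\ge(1-b)^\alpha$. As $1/\alpha=1-\varepsilon/\lambda$, this proves (5). Taking $\delta=0$ and applying Lemma 1 proves Theorem 3(a). With Theorem 3(c), it proves Theorem 1 for finite $\lambda$.

For the variant with incorrect captions, replace Lemma 2(a) by $I(A;C|Z)\ge H(C|Z)-H(C|A)$.

**The case $\lambda=\infty$.** Choose minimizers $Z_\lambda$ on a fixed alphabet of size $|\mathcal X|+1$. Comparison with a constant encoder gives $I(Z_\lambda;D)\le H(A)/\lambda$. Every limit point as $\lambda\to\infty$ is therefore independent of $D$. Since
$$-I(A;Z_\lambda)\le\min\mathcal L_\lambda\le\min\mathcal L_\infty,$$
compactness and continuity give $\min\mathcal L_\lambda\to\min\mathcal L_\infty$.

An encoder with gap $\delta$ for $\mathcal L_\infty$ thus has gap $\delta+o(1)$ for $\mathcal L_\lambda$. Apply (5) with $\Lambda=1$ and let $\lambda\to\infty$. Then $K\to1/(\gamma-2\varepsilon)$, so $\operatorname{Err}(Z)\le2\delta/(\gamma-2\varepsilon)$. Taking $\delta=0$ completes Theorem 1. ∎

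### B.4 Impossibility results

The tagging augmenter outputs a pair. Its first coordinate is $C$ with probability $\gamma$, its second is independently $T$ with probability $\varepsilon$, and unrevealed coordinates show an erasure symbol. It is a $(\gamma,\varepsilon)$-augmenter.

Put $h_0=h(\gamma)+h(\varepsilon)$. Conditioning on the erasure pattern gives
$$H_\nu(A)-h_0=\gamma(1-\varepsilon)H_\nu(C)+\varepsilon(1-\gamma)H_\nu(T)+\gamma\varepsilon H_\nu(C,T).$$
Consequently,
$$H_\nu(A)-h_0\ge\gamma H_\nu(C)+\varepsilon H_\nu(T|C),\qquad H_\nu(A)-h_0\ge\varepsilon H_\nu(T).\tag{9}$$
The first inequality is an equality when $C$ or $T$ is constant under $\nu$.

**Lemma 7.** *For the tagging augmenter and any $\nu$, put $a=\nu_C$ and*
$$v(c,t)=\sum_{d\in\operatorname{supp}\nu_D}p(d)\,\nu(c,t|d),\qquad V_c=\sum_tv(c,t)^\alpha.$$
*Then*
$$\varphi(\nu)-h_0\ge-(\lambda-\gamma)H(a)-s\sum_ca_c\log V_c.$$
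*Moreover, the sum of $v$ over a set of pairs $(c,t)$ is at most the $p_D$-mass of the domains in which one of those pairs occurs.*

*Proof.* The log-sum inequality gives
$$\mathrm{KL}(\nu_D\|p_D)\ge-H_\nu(C,T)-\mathbb E_\nu\log v(C,T).$$
Together with (9), this yields
$$\varphi(\nu)-h_0\ge-(\lambda-\gamma)H(a)-s\big[H_\nu(T|C)+\mathbb E_\nu\log v(C,T)^\alpha\big].$$
Apply (6) conditionally on each $c$. The last statement follows from the definition of $v$. ∎

**Lemma 8.** *Let $0\le y\le\frac12$. If a finite sequence $v_1\ge v_2\ge\dots\ge0$ satisfies $v_1+\dots+v_j\le\min\{1-y,\,1-2^{-j}\}$ for all $j$, then*
$$\sum_jv_j^\alpha\le\frac{1-y^\alpha}{2^\alpha-1}.$$

*Proof.* For $y=0$, use weak majorization by $(\frac12,\frac14,\dots)$. Otherwise choose $i\ge1$ with $2^{-i-1}\le y\le2^{-i}$. The sequence is weakly majorized by $(\frac12,\dots,2^{-i},2^{-i}-y,0,\dots)$, so
$$\sum_jv_j^\alpha\le\frac{1-2^{-i\alpha}}{2^\alpha-1}+(2^{-i}-y)^\alpha.$$
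This bound is convex in $y$, while the claimed bound is concave. They agree at $y=2^{-i}$ and at $y=2^{-i-1}$, so the claim holds in between. ∎

**Proof of Theorem 2(a).** Let $X=(C,D)$ with $C\perp D$, and use the tag $T=D$. By (9),
$$\mathcal L_\lambda(Z)-\mathcal L_\lambda(X)=H(A|Z)-h_0-\lambda H(D|Z)\ge(\varepsilon-\lambda)H(D|Z).$$
So $Z=X$ is a minimizer when $\lambda\le\varepsilon$. When $\lambda<\varepsilon$, every minimizer determines $D$. ∎

**Proof of Theorem 2(b).** First let $\lambda$ be finite. The hypothesis implies $\varepsilon>0$ and $\gamma<\kappa_0<\lambda$.

We may assume $\varepsilon<\gamma$. Otherwise, since $\kappa_0(\gamma,\lambda)>\gamma$, we can lower $\varepsilon$ to just below $\gamma$ while preserving the hypothesis. An augmenter with the smaller leak is still admissible. Thus $\beta:=s/(\lambda-\gamma)>1$.

*The instance.* Let $T$ be uniform on $\mathbb F_2^n$. Independently, let $D$ be uniform on the $m=2^{n+1}-2$ nonconstant affine maps $\mathbb F_2^n\to\mathbb F_2$. Put $X=(D,T)$ and $C=D(T)$.

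Each such map is balanced, so $C$ is uniform given $D$. The family is closed under adding 1, so $C$ is also uniform given $T$. Every posterior of the encoder $Z=T$ therefore has $\varphi-h_0=\gamma$.

We claim that for large $n$, every law $\nu$ satisfies
$$\varphi(\nu)-h_0\ge\gamma,\quad\text{with equality only if }\nu_C\text{ is uniform}.\tag{10}$$

By Lemma 7 and (6),
$$\varphi(\nu)-h_0\ge-(\lambda-\gamma)\log\big(V_0^\beta+V_1^\beta\big),$$
with equality only if $a_c\propto V_c^\beta$. Since $(\lambda-\gamma)(\alpha\beta-1)=\gamma$, it suffices to show
$$V_0^\beta+V_1^\beta\le2^{1-\alpha\beta},\quad\text{with equality only if }V_0=V_1.\tag{11}$$

*Coverage by $j$ tags.* The affine maps equal to $1-c$ on $j$ given points form a nonempty affine subspace of codimension at most $j$. Exactly one of them is constant. So at least a fraction $2^{-j}-1/m$ of the domains contain none of these tags with content $c$. By Lemma 7, any $j$ of the values $v(c,\cdot)$ sum to at most
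$$1-2^{-j}+1/m\le(1+2/m)(1-2^{-j}).$$
Also, each $v(c,t)\le\frac12$, and $\sum_{c,t}v(c,t)\le1$.

*Bounding $V_0$ and $V_1$.* By symmetry, assume $y:=\sum_tv(1,t)\le\frac12$. Then $V_1\le y^\alpha$. Applying Lemma 8 to the sorted values $v(0,\cdot)/(1+2/m)$ gives
$$V_0\le(1+2/m)^\alpha\,\frac{1-y^\alpha}{2^\alpha-1}.$$
When $y\ge\frac14$, the factor $(1+2/m)^\alpha$ can be omitted. In that case the largest value is at most $\frac12$ and the total is at most $1-y\le\frac34$, so Lemma 8 applies directly.

Define
$$G(u)=\Big(\frac{1-u}{2^\alpha-1}\Big)^\beta+u^\beta,\qquad0\le u\le2^{-\alpha}.$$
This function is convex, and the hypothesis $\gamma<\kappa_0$ says that
$$G(0)=2^{-\kappa_0/(\lambda-\gamma)}<2^{-\gamma/(\lambda-\gamma)}=2^{1-\alpha\beta}=G(2^{-\alpha}).$$
Hence $G(u)<G(2^{-\alpha})$ for all $u<2^{-\alpha}$. Choose $n$ so large that
$$(1+2/m)^{\alpha\beta}\max_{0\le u\le4^{-\alpha}}G(u)<G(2^{-\alpha}).$$
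If $y<\frac14$, this makes (11) strict. If $y\ge\frac14$, then
$$V_0^\beta+V_1^\beta\le G(y^\alpha)\le2^{1-\alpha\beta},$$
and equality forces $y=\frac12$ and $V_0=V_1=2^{-\alpha}$. This proves (11), and hence (10).

*Conclusion.* By (10), $Z=T$ is a minimizer, and every posterior of every minimizer has uniform content. Thus $I(Z;C)=0$. Any predictor then has error $\frac12$ on average over targets, so $\operatorname{Err}(Z)\ge\frac12$. Since $Z=T$ is deterministic, minimizers over deterministic encoders are also global minimizers.

For $\lambda=\infty$, choose a finite $\lambda'>\varepsilon$ with $\kappa_0(\varepsilon,\lambda')>\gamma$, and use its instance. Because $T\perp D$, every minimizer of $\mathcal L_\infty$ also minimizes $\mathcal L_{\lambda'}$. ∎

**Proof of Theorem 3(b).** By (4), there are $a$ and $q$, with recalls $b_c$, such that
$$(\gamma-\lambda)H(a)+s\sum_ca_c\,g(b_c)<0.\tag{12}$$
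In particular, $b_c>0$ whenever $a_c>0$. Sums over $c$ below omit the terms with $a_c=0$.

*The instance.* Split each domain $d$ according to a guess drawn from $q(\cdot|d)$, and let $D$ now denote the split domain. Let $S_c$ be the set of split domains with guess $c$. These sets are disjoint, and $p(S_c|c)=b_c$. For small $\eta>0$, let $X=(C,D,T)$ with a binary tag satisfying
$$p(T=1\mid c,d)=\frac{\eta\,a_c}{p(c)\,b_c}\,\mathbf 1\{d\in S_c\},$$
interpreted as zero when $a_c=0$. By the chain rule, $\mathcal L_\lambda$ differs by a constant from
$$\widetilde{\mathcal L}(Z)=H(A|Z)-h_0+\lambda I(Z;D|C)-\lambda I(C;D|Z).$$

*Pure encoders.* Put $U(b)=-\lambda\log b-s\,g(b)$, and write $\mathrm{kl}$ for the binary relative entropy. Applying (6) to the vector $\big(1-(1-b)^\alpha,\,(1-b)^\alpha\big)$ gives
$$\varepsilon h(w)+\lambda\,\mathrm{kl}(w\|b)\ge w\,U(b)\qquad(0\le w\le1).\tag{13}$$
Consider a value $z$ with content $c$, and let $w=p(T=1|z)$. Its contribution to $\widetilde{\mathcal L}$, per unit mass, is
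$$\varepsilon h(w)+\lambda\,\mathrm{KL}(p_{D|z}\|p_{D|c}).$$
This is nonnegative. When $a_c>0$, it is also at least $wU(b_c)$:

- If $w\ge b_c$, then $p(S_c|z)\ge w$ implies that the divergence is at least $\mathrm{kl}(w\|b_c)$, and (13) applies.
- If $w<b_c$, concavity of $h$ and (13) at $w=b_c$ give $\varepsilon h(w)\ge(w/b_c)\,\varepsilon h(b_c)\ge wU(b_c)$.

Every pure encoder therefore has $\widetilde{\mathcal L}\ge\eta\sum_ca_cU(b_c)$.

*A better encoder.* Let $Z=C$ when $T=0$, and let $Z=\star$ when $T=1$. Given $\star$, the content has law $a$ and is determined by $D$. Hence
$$H(A|Z)-h_0=\eta\gamma H(a),\qquad I(C;D|Z)=\eta H(a).$$
The law $p_{D|c,T=1}$ is $p_{D|c}$ conditioned on $S_c$. The law $p_{D|c,T=0}$ is within $O(\eta)$ of the fully supported law $p_{D|c}$. Thus
$$I(Z;D|C)=-\eta\sum_ca_c\log b_c+O(\eta^2).$$
Combining these expressions,
$$\widetilde{\mathcal L}(Z)-\eta\sum_ca_cU(b_c)=\eta\Big[(\gamma-\lambda)H(a)+s\sum_ca_c\,g(b_c)\Big]+O(\eta^2).$$
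By (12), this is negative for small $\eta$. So no minimizer is pure, and by Lemma 1 none is optimal. ∎

**Proof of Theorem 4(b).** Let $(D,T)$ be uniform on the ordered pairs of distinct elements of $\{1,\dots,m\}$. Let $C$ be an independent fair bit, and put $X=(C,D,T)$. Use the tagging augmenter and the encoder $Z=(C,T)$.

A source $d$ misses exactly the values with tag $d$, so $\operatorname{Err}(Z)=1/m$. Each posterior has $\varphi-h_0=-\lambda\log(1-1/m)$.

Since $\gamma>\kappa\ge\kappa_0$, Theorem 1 shows that minimizers are pure. For $\nu\in\Delta_c$, the values $v(c,t)$ are at most $1-1/m$ and sum to at most 1. Lemma 7 and weak majorization give
$$\varphi(\nu)-h_0\ge-s\log\big((1-1/m)^\alpha+m^{-\alpha}\big).$$
The gap of $Z$ is therefore at most
$$s\log\big(1+(m-1)^{-\alpha}\big)\le2s(2/m)^\alpha.\qquad∎$$

**Proof of Proposition 1.** Here $\lambda$ is any finite positive weight. Let $X=(C,T)$ consist of two independent fair bits, and use the tagging augmenter. Fix $0<\eta<\min\{1,\varepsilon/\lambda\}$. Let $D=1$ with probability $\eta$ when $T=1$, and let $D=0$ in all other cases. Then $C\perp D$.

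The two laws $p_{D|T=t}$ are at distance $\eta$. The argument of Lemma 2(b), applied given $Z$, yields $I(T;D|Z)\le\eta H(T|Z)$. By (9),
$$\mathcal L_\lambda(Z)-\mathcal L_\lambda(X)=H(A|Z)-h_0-\lambda I(T;D|Z)\ge(\varepsilon-\lambda\eta)H(T|Z).$$
So every minimizer determines $T$, and its values with $T=0$ are absent from domain 1. Hence $\operatorname{Err}(Z)>0$, whereas $\operatorname{Err}(C)=0$. ∎
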